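# Exact Stabilizability Limit in Transmission Scheduling for Remote State Estimation with Hidden Reversible Channel Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how unstable a plant can be when its state must be estimated over channels with hidden modes. A battery-limited sensor chooses when to transmit, on which channel, and with how much energy, using only acknowledgments. The channels are independent reversible Markov chains with positive eigenvalues and any finite number of modes. The sensor does not affect their evolution, and the loss probabilities are positive and log-convex in the energy. Stabilizability is governed by a minimum over arbitrarily long matrix products, for which the usual discrete convexity argument fails. A technique called cyclic scaling bounds this minimum by a finite-dimensional concave program. The resulting condition is necessary for mean-square stabilizability. It is also sufficient when time is unslotted or the optimal periods are whole numbers of slots. In particular, with one attempt per slot on one of $N$ identical channels, the error can be kept bounded if and only if $\rho(A)^2\rho(FP^N)<1$. Here $A$ is the plant matrix, $P$ the mode transition matrix, and $F$ the diagonal matrix of loss probabilities. For binary modes and fixed energies, the slotted problem is solved for every recharge rate.

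## I. INTRODUCTION

Remote estimation of an unstable plant breaks down once packet losses become too severe [1]. Locating this limit comes before any other scheduling question, because beyond it no policy keeps the error bounded.

Much of the scheduling literature concerns the structure of optimal policies, such as thresholds in the holding time [2]. Sasahara [3] carried this program to a channel with a hidden binary mode, which leads to a partially observable Markov decision process (POMDP). His state-space folding yields monotonicity of the value function and a threshold stopping rule. Mitsuhashi and Sasahara [4] extended both results to many modes. These papers assume that the worst mode under the worst action is already good enough to stabilize the error. For an unstable plant, this excludes idling and deep fades.

However, the true limit under hidden modes is known explicitly only in restricted cases. A spectral condition is available for one channel used in every slot, where there is nothing to schedule [5]. With a choice among channels whose modes are reported one step late, Liu et al. [6] obtained an exact condition. It involves an infimum over matrix products of all lengths, which they approximate by enumeration, and such infima are intractable in general [7]. Explicit optimal rules are known for related two-state problems: round-robin sensing for throughput [8] and equal spacing of redundant packets [9].

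This study evaluates the limit for independent, action-independent, reversible channels with positive eigenvalues and positive log-convex loss probabilities. The number of hidden modes is arbitrary. The results are as follows.

1. Under a battery constraint, no policy makes outage probabilities decay faster than a rate given by a concave program with two variables per channel. A periodic constant-energy schedule attains this rate if time is unslotted or its periods are integers. This gives a necessary and sufficient condition for stabilizability in those cases (Theorem 1 and Corollary 1).
2. For hopping among identical channels with mode-dependent losses, periodicity is forced near the limit. Every deterministic policy with finite cost follows round robin in most slots of a long outage (Theorem 2).
3. For binary modes and fixed energies, balanced schedules solve the slotted problem without the integrality condition. The same argument gives the exact limit for the model of [3] with two actions and positive, action-dependent kernels (Theorem 3). With six modes, a balanced schedule can be strictly suboptimal (Proposition 2).

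Section II collects the tools and Section III states the problem. Section IV develops cyclic scaling and proves the results. Section V gives an example, and Section VI closes with open questions.

*Notation:* We write $\rho(M)$, $\|M\|_2$, and $\|M\|_\infty$ for the spectral radius, the spectral norm, and the largest absolute row sum of $M$. The all-ones vector is $\mathbf 1$. For a vector $h$, the symbol $e^h$ is the diagonal matrix with entries $e^{h(\theta)}$. Inequalities, products, quotients, roots, and floors of vectors are entrywise. Monotonicity is meant in the weak sense.

## II. MATHEMATICAL PRELIMINARIES

We first recall the Perron–Frobenius facts that we use [12, Ch. 8].

**Lemma 1.** Let $M$ be a nonnegative square matrix. If $M$ is irreducible, then $\rho(M)$ is a simple eigenvalue with positive left and right eigenvectors, called Perron vectors. For any positive vector $v$, $Mv=\mu v$ implies $\rho(M)=\mu$, and $Mv\ge v$ implies $\rho(M)\ge1$.

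**Definition 1.** An irreducible stochastic matrix $P$ with stationary distribution $\pi$ is *reversible* if $S:=\Pi^{1/2}P\Pi^{-1/2}$ is symmetric, where $\Pi:=\mathrm{diag}(\pi)$. If its eigenvalues are also positive, we set $P^g:=\Pi^{-1/2}S^g\Pi^{1/2}$ for real $g$, and
$$\phi(h,g):=\log\rho(e^hP^g)=\log\rho(e^hS^g).$$

The next lemma is standard in nature. Convexity in $h$ goes back to Kingman [13], and convexity in $g$ is studied in [14].

**Lemma 2.** The function $\phi$ is jointly convex, increasing in $h$, and decreasing in $g$.

*Proof.* The matrices $S^{g/2}e^hS^{g/2}$ and $e^{h/2}S^ge^{h/2}$ both have largest eigenvalue $e^{\phi(h,g)}$. Since $0\prec S\preceq I$, this gives the monotonicity. Let $(h,g)$ be the midpoint of $(h_1,g_1)$ and $(h_2,g_2)$, and put $X_l:=e^{h_l/2}S^{g_l/2}$. Then $\|X_l\|_2^2=e^{\phi(h_l,g_l)}$, and
$$e^{\phi(h,g)}=\rho(X_1X_2^{\mathsf T})\le\|X_1\|_2\|X_2\|_2. \tag{1}$$
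Thus $\phi$ is midpoint convex, and it is continuous. $\square$

**Definition 2.** For $k\ge1$ and $0\le n\le k$, the *balanced word* $b_{n,k}\in\{0,1\}^k$ has its ones at the positions $\lfloor jk/n\rfloor$, $j=1,\dots,n$. For matrices $K_0,K_1$ and a word $\omega\in\{0,1\}^k$, we write $K(\omega):=K_{\omega_1}\cdots K_{\omega_k}$.

Optimality of balanced words is usually derived from a discrete Jensen inequality [10], [11, Ch. 7].

**Lemma 3.** Let $\mathcal D:=\{t\in\mathbb Z^m:t_1<\dots<t_m\}$. Let $L:\mathcal D\to\mathbb R$ satisfy $L(t+\mathbf 1)=L(t)$ and be submodular, that is, $L(t\wedge t')+L(t\vee t')\le L(t)+L(t')$. If $t^1,\dots,t^n\in\mathcal D$ have mean $\bar t$, then
$$\frac1n\sum_{l=1}^nL(t^l)\ge\int_0^1L(\lfloor\bar t+\xi\mathbf 1\rfloor)\,d\xi .$$

## III. PROBLEM FORMULATION

### A. Remote State Estimation, Transmission Scheduling, Channel Model

The plant and estimators are those of [3]. The plant is
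$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with independent white Gaussian noises of covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The pair $(A,C)$ is observable, $(A,\Sigma_w^{1/2})$ is controllable, and $\rho(A)>1$. The sensor runs a steady-state Kalman filter with error covariance $\bar\Sigma$ and sends its estimate to a remote estimator.

We identify the $t$-th sampling period with the interval $(t-1,t]$. Transmission attempts take place at instants of a set $\mathbb T$. Time is *slotted* if $\mathbb T=\{0,1,2,\dots\}$ and *unslotted* if $\mathbb T=[0,\infty)$. The holding time starts at $\tau_0=0$. We have $\tau_t=0$ if some attempt in $(t-1,t]$ succeeds, and $\tau_t=\tau_{t-1}+1$ otherwise. The remote mean-square error is $c_{\rm s}(\tau_t)$, where
$$c_{\rm s}(\tau):=\mathrm{Tr}\Big(A^\tau\bar\Sigma(A^\tau)^{\mathsf T}+\sum_{j=0}^{\tau-1}A^j\Sigma_w(A^j)^{\mathsf T}\Big).$$

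**Proposition 1.** The function $c_{\rm s}$ is increasing. For each $\epsilon>0$ there are $c_1,c_2>0$ such that $c_1\rho(A)^{2\tau}\le c_{\rm s}(\tau)\le c_2(\rho(A)+\epsilon)^{2\tau}$ for all large $\tau$.

*Proof.* Monotonicity is [3, Prop. 1], and the upper bound follows from Gelfand's formula. Let $d$ be the state dimension. The last $d$ terms of the sum add up to $A^{\tau-d}W(A^{\tau-d})^{\mathsf T}$, where $W\succ0$ is the controllability Gramian. The lower bound now follows from $\|A^j\|_2\ge\rho(A)^j$. $\square$

There are $N$ channels. Channel $i$ has a hidden mode in a finite set $\Theta_i$. The modes form independent Markov chains on $\mathbb T$, with arbitrary initial distributions, and they are not affected by the sensor. Let $P_i$ be the transition matrix over one sampling period.

**Assumption 1.** Each $P_i$ is irreducible and reversible, with positive eigenvalues. In unslotted time, $P_i$ is the matrix exponential of an irreducible reversible generator.

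For an irreducible binary mode in slotted time, this is the strict form of the total positivity (TP2) assumption of [3]. It also covers irreducible birth–death fading models, always in unslotted time, and in slotted time when the self-transition probabilities exceed $1/2$. For every positive $g\in\mathbb T$, the matrix $P_i^g$ is nonnegative and irreducible, with a positive diagonal.

An attempt on channel $i$ uses an energy $a\in\mathcal A_i:=[\underline a_i,\overline a_i]$, where $\underline a_i>0$. In mode $\theta$ it fails with probability $f_i(\theta,a)$, independently of everything else. Each channel carries at most one attempt at a given instant. Put $F_i(a):=\mathrm{diag}(f_i(\cdot,a))$.

**Assumption 2.** Each $f_i(\theta,\cdot)$ is continuous and log-convex, with values in $(0,1]$.

Examples are $e^{-\xi(\theta)a}$ and $1/(1+\xi(\theta)a)$ with a channel gain $\xi(\theta)\ge0$. For a fixed energy, $\underline a_i=\overline a_i$, only positivity is required.

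The sensor has a battery with recharge rate $R>0$ and capacity $B\ge\sum_i\overline a_i$. This means that, for all $s<t$ in $\mathbb T$,
$$\text{the energy used in }(s,t]\text{ is at most }B+R(t-s). \tag{2}$$

### B. POMDP Formulation

The outcome of each attempt is acknowledged immediately and reliably. A *policy* chooses the instants, channels, and energies subject to (2). It may use all past outcomes and an independent random seed. As in [3], it does not use the plant measurements. Every rule based on the holding time, the battery level, and the belief over $\prod_i\Theta_i$ is included.

The system is *stabilizable* if some policy achieves $\sup_t\mathbb E\,c_{\rm s}(\tau_t)<\infty$. We also consider the discounted cost
$$J:=\mathbb E\sum_{t\ge0}\gamma^tc_{\rm s}(\tau_t),\qquad\gamma\in(0,1).$$
A bounded action cost, as in [3], changes $J$ by a bounded amount and does not affect its finiteness.

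An important special case is the *hopping problem*. Here time is slotted, the energy is fixed, all channels have the same matrices $P$ and $F$, and the sensor uses exactly one channel in each slot.

## IV. STABILIZABILITY PROPERTIES

The folding in [3] reduces each observation to success or failure. During an outage only failure occurs, so a feedback policy reduces to a fixed list of attempts. We first make this precise.

Fix integers $s\ge0$ and $k\ge1$. Let $\mathcal H_s$ consist of the seed and the outcomes up to time $s$. Given $\mathcal H_s$, consider the attempts that the policy makes in $(s,s+k]$ if all of them fail. If those on channel $i$ occur at $t_1<\dots<t_n$ with energies $a_1,\dots,a_n$, define
$$M_i:=P_i^{t_1-s}F_i(a_1)P_i^{t_2-t_1}\cdots F_i(a_n)P_i^{s+k-t_n}. \tag{3}$$
If there are none, put $M_i:=P_i^k$.

**Lemma 4.** Under Assumptions 1 and 2, there is $c_0>0$, depending only on the channels and the battery, such that
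$$c_0\prod_i\|M_i\|_\infty\le\mathbb P(\tau_{s+k}\ge k\mid\mathcal H_s)\le\prod_i\|M_i\|_\infty .$$

*Proof.* Given also the modes $\theta_i$ at time $s$, the probability equals $\prod_i(M_i\mathbf 1)(\theta_i)$. This gives the upper bound.

Choose an integer $m$ such that all entries of all $P_i^m$ are at least some $\underline p>0$. Let $\underline f>0$ be the smallest failure probability. By (2), the number of attempts in an interval of length $m$ is at most some $n_0$. If $k\le m$, every entry of $M_i\mathbf 1$ is at least $\underline f^{\,n_0}$.

If $k>m$, split $M_i=M_i'M_i''$ at time $s+m$. Every entry of $M_i'$ is at least $\underline p\,\underline f^{\,n_0}$, and $\|M_i'\|_\infty\le1$. Hence every entry of $M_i\mathbf 1$ is at least
$$\underline p\,\underline f^{\,n_0}\|M_i''\|_\infty\ge\underline p\,\underline f^{\,n_0}\|M_i\|_\infty .$$
Take $c_0:=(\underline p\,\underline f^{\,n_0})^N$. $\square$

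### A. Issue: Lack of Discrete Convexity in Attempt Times

It remains to minimize the growth rate of the noncommuting products (3). The classical route would be to show that the logarithm of the outage probability is submodular in the attempt times. Lemma 3 would then make the balanced word optimal at every transmission rate. This works for binary modes, as Section IV-E shows, but its conclusion is false in general.

**Proposition 2.** There is a slotted six-mode birth–death channel with fixed energy, satisfying Assumptions 1 and 2, for which $K_0:=P$ and $K_1:=PF$ satisfy
$$\rho(K(11001011010))<\rho(K(10101010101)).$$

The proof is in the Appendix. Both words make six attempts in eleven slots, and the second one is $b_{6,11}$. Thus a less even schedule can have a better outage exponent. We need an argument that compares an arbitrary schedule directly with an exactly periodic one.

### B. Core Idea: Cyclic Scaling

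The idea, which we call *cyclic scaling*, is to insert a diagonal change of coordinates between every two consecutive factors. The scalings are chosen so that the spectral radius of the product equals the product of the norms of its factors. Each factor can then be treated on its own. The scalings depend on the whole schedule, but their logarithms telescope and disappear on averaging.

The first step is a cyclic version of a scaling of Stoer and Witzgall [15].

**Lemma 5.** Let $G_1,\dots,G_n$ be nonnegative irreducible matrices with positive diagonals. There are vectors $d_1,\dots,d_n$ such that, with $d_{n+1}:=d_1$,
$$\rho(G_1\cdots G_n)=\prod_{j=1}^n\|e^{-d_j}G_je^{d_{j+1}}\|_2 .$$

*Proof.* The product is irreducible. By rescaling $G_1$, assume that its spectral radius is one. Let $u$ and $v$ be its left and right Perron vectors, and define
$$u_1:=u,\quad u_{j+1}:=G_j^{\mathsf T}u_j,\qquad v_{n+1}:=v,\quad v_j:=G_jv_{j+1}.$$
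These vectors are positive, with $u_{n+1}=u_1$ and $v_{n+1}=v_1$. Put
$$d_j:=\tfrac12\log(v_j/u_j),\qquad w_j:=\sqrt{u_jv_j},\qquad Y_j:=e^{-d_j}G_je^{d_{j+1}}.$$
Since $e^{d_j}w_j=v_j$ and $e^{-d_j}w_j=u_j$, we have $Y_jw_{j+1}=w_j$ and $Y_j^{\mathsf T}w_j=w_{j+1}$. The nonnegative matrix $Y_j^{\mathsf T}Y_j$ therefore fixes a positive vector. By Lemma 1, $\|Y_j\|_2=1$. $\square$

This yields the central inequality. We omit the channel index.

**Proposition 3.** Let Assumptions 1 and 2 hold. Let $g_1,\dots,g_n\in\mathbb T$ be positive with mean $\bar g$, and let $a_1,\dots,a_n\in\mathcal A$ have mean $\bar a$. There are vectors $h_j$ with $\sum_jh_j=\sum_j\log f(\cdot,a_j)$ such that
$$\log\rho\big(F(a_1)P^{g_1}\cdots F(a_n)P^{g_n}\big)\ \ge\ \sum_{j=1}^n\phi(h_j,g_j)\ \ge\ n\log\rho\big(F(\bar a)P^{\bar g}\big). \tag{4}$$

*Proof.* Apply Lemma 5 to $G_j:=F(a_j)P^{g_j}$, and set
$$h_j:=\log f(\cdot,a_j)+d_{j+1}-d_j .$$
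The norm dominates the spectral radius, which is invariant under cyclic permutation of factors. Hence
$$\|e^{-d_j}G_je^{d_{j+1}}\|_2\ge\rho(e^{d_{j+1}-d_j}G_j)=e^{\phi(h_j,g_j)} .$$
This proves the first inequality. The differences $d_{j+1}-d_j$ sum to zero, so Assumption 2 shows that the mean $\bar h$ of the $h_j$ satisfies $\bar h\ge\log f(\cdot,\bar a)$. By Lemma 2,
$$\sum_j\phi(h_j,g_j)\ge n\,\phi(\bar h,\bar g)\ge n\,\phi(\log f(\cdot,\bar a),\bar g). \qquad\square$$

For equal gaps, (4) is a discrete form of the known fact that averaging a potential over time lowers the principal eigenvalue [16]. The new point is that the gaps can be averaged as well. Related trace inequalities for products of powers of two matrices are studied in [17].

### C. Stabilizability Condition

For a rate $r>0$ and an energy $a\in\mathcal A_i$, define
$$\Lambda_i(r,a):=-r\log\rho\big(F_i(a)P_i^{1/r}\big),\qquad\Lambda_i(0,a):=0,$$
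and let
$$\Lambda^\star:=\max\Big\{\sum_{i=1}^N\Lambda_i(r_i,a_i)\ :\ r_i\ge0,\ a_i\in\mathcal A_i,\ \sum_{i=1}^Nr_ia_i\le R\Big\}. \tag{5}$$

By Lemma 2, the spectral radius above lies in $[\underline f,1]$. Thus $\Lambda_i$ is nonnegative and continuous, and the maximum is attained. Lemma 2 and Assumption 2 also show that $-\log\rho(F_i(a)P_i^g)$ is concave in $(a,g)$. Taking its perspective shows that (5) is a concave program in the rates $r_i$ and the powers $r_ia_i$.

Given a maximizer, the *periodic schedule* uses each channel with $r_i>0$ once every $1/r_i$ time units, with energy $a_i$. Its first attempt on that channel may be at any instant of $\mathbb T\cap(0,1/r_i]$. It ignores the acknowledgments.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) There is $\underline c>0$ such that every policy satisfies
$$\mathbb P(\tau_t\ge k)\ge\underline c\,e^{-\Lambda^\star k},\qquad0\le k\le t .$$
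If $\rho(A)^2\ge e^{\Lambda^\star}$, then $\mathbb E\,c_{\rm s}(\tau_t)\to\infty$ under every policy. If $\gamma\rho(A)^2\ge e^{\Lambda^\star}$, then $J=\infty$ under every policy.

(b) Suppose that time is unslotted, or that (5) has a maximizer with $1/r_i$ an integer whenever $r_i>0$. Then the periodic schedule satisfies $\mathbb P(\tau_t\ge k)\le\overline c\,e^{-\Lambda^\star k}$ for some $\overline c$. Consequently,
$$\text{the system is stabilizable}\iff\rho(A)^2<e^{\Lambda^\star},$$
$$\text{some policy has }J<\infty\iff\gamma\rho(A)^2<e^{\Lambda^\star}.$$
At every time, the expected error of the periodic schedule is at most $\overline c/\underline c$ times that of any policy. This ratio does not depend on the plant.

*Proof.* (a) Let $k\ge1$, $s:=t-k$, and $k_0:=\lceil B/R\rceil$. Suppose that the list in (3) has $n_i$ attempts on channel $i$, with mean energy $\bar a_i$. By (2), the rates $r_i:=n_i/(k+k_0)$ and the energies $\bar a_i$ are feasible in (5). Since $P_i$ is stochastic,
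$$\|M_i\|_\infty=\|M_iP_i^{k_0}\|_\infty\ge\rho(M_iP_i^{k_0}). \tag{6}$$
If $n_i\ge1$, a cyclic permutation turns $M_iP_i^{k_0}$ into a product as in (4), with positive gaps summing to $k+k_0$. Hence
$$\|M_i\|_\infty\ge e^{-(k+k_0)\Lambda_i(r_i,\bar a_i)} .$$
This also holds if $n_i=0$, with any choice of $\bar a_i$. Lemma 4 gives the tail bound with $\underline c:=c_0e^{-k_0\Lambda^\star}$.

For any function $\psi$,
$$\mathbb E\,\psi(\tau_t)=\psi(0)+\sum_{k=1}^t\big(\psi(k)-\psi(k-1)\big)\,\mathbb P(\tau_t\ge k). \tag{7}$$
If $\rho(A)^2\ge e^{\Lambda^\star}$, this gives $\mathbb E\,\rho(A)^{2\tau_t}\ge\underline c\,(1-\rho(A)^{-2})\,t$. The error then diverges by Proposition 1. Likewise,
$$J\ge\sum_t\gamma^tc_{\rm s}(t)\,\mathbb P(\tau_t\ge t)\ge\underline c\sum_t\gamma^tc_{\rm s}(t)e^{-\Lambda^\star t},$$
which diverges if $\gamma\rho(A)^2\ge e^{\Lambda^\star}$.

(b) The periodic schedule uses only instants of $\mathbb T$. In an interval of length $\ell$ it makes between $r_i\ell-1$ and $r_i\ell+1$ attempts on channel $i$. Since $B\ge\sum_i\overline a_i$, it satisfies (2).

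For $r_i>0$, let $G_i:=F_i(a_i)P_i^{1/r_i}$, which is similar to a symmetric matrix. If (3) contains $n\ge1$ attempts, then
$$\|M_i\|_\infty\le\|G_i^{n-1}\|_\infty\le C_i\,\rho(G_i)^{n-1}$$
for a constant $C_i$. Since $n\ge r_ik-1$, we get $\|M_i\|_\infty\le C_i'e^{-k\Lambda_i(r_i,a_i)}$. Enlarging $C_i'$ covers the case $n=0$, in which $r_ik\le1$. Lemma 4 now gives the tail bound.

It follows that
$$\sup_t\mathbb E\,c_{\rm s}(\tau_t)\le\overline c\sum_{k\ge0}c_{\rm s}(k)e^{-\Lambda^\star k},\qquad J\le\frac{\overline c}{1-\gamma}\sum_{k\ge0}\gamma^kc_{\rm s}(k)e^{-\Lambda^\star k}.$$
By Proposition 1, these sums converge under the respective strict inequalities. Part (a) gives the converses. The last claim follows from (7) with $\psi=c_{\rm s}$ and the two tail bounds. $\square$

**Corollary 1.** Under Assumptions 1 and 2, the hopping problem is stabilizable if and only if
$$\rho(A)^2\,\rho(FP^N)<1 .$$
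It admits a finite discounted cost if and only if $\gamma\rho(A)^2\rho(FP^N)<1$. In both cases round robin suffices.

*Proof.* Take unit energy, $R=1$, and $B=N$, so that every hopping policy satisfies (2). The common function $\Lambda_i(\cdot,1)$ is concave and nonnegative on $[0,\infty)$, and hence increasing. Thus $r_i=1/N$ maximizes (5), and $\Lambda^\star=-\log\rho(FP^N)$. Round robin is a periodic schedule for this maximizer. $\square$

*Remark 1.* In slotted time with fractional periods, one can round each period up. By Lemma 2, the resulting schedule has exponent at least $\Lambda^\star/(1+\max_ir_i)$. The necessary condition is therefore nearly sufficient at low duty cycles.

*Remark 2.* Negative eigenvalues cannot be allowed. For a binary mode with second eigenvalue $\mu$ and failure probabilities $f_0\ne f_1$, expansion in the eigenbasis of $S$ gives
$$\mathrm{Tr}(FPFP^3)-\mathrm{Tr}(FP^2FP^2)=\pi_0\pi_1(f_1-f_0)^2\mu(1-\mu)^2 .$$
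The two products have the same determinant. If $\mu<0$, the hopping pattern $1,1,2,2$ therefore strictly beats $1,2,1,2$.

### D. Structural Periodicity Property of Optimal Policy

An optimal policy for the hopping problem reacts to its belief and need not be round robin. Near the limit, however, it has little freedom during an outage.

Fix a deterministic policy and a history up to time $s$ that has positive probability. Let $i_1,i_2,\dots$ be the channels that the policy then uses if all attempts fail. Call $j$ *irregular* unless the next use of channel $i_j$ comes exactly $N$ slots later. Let $\nu_k$ be the number of irregular $j\le k-N$.

**Theorem 2.** Consider the hopping problem under Assumptions 1 and 2, with $F$ not a multiple of the identity. There is $\kappa>0$, depending only on $P$, $F$, and $N$, such that every deterministic policy with $J<\infty$ satisfies
$$\limsup_{k\to\infty}\frac{\nu_k}{k}\le\frac1\kappa\log\frac{1}{\gamma\rho(A)^2\rho(FP^N)}$$
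after every history of positive probability.

*Proof.* Put $h^\star:=\log f$ and $z^\star:=(h^\star,N)$. The largest eigenvalue of $W:=F^{1/2}S^NF^{1/2}$ is simple by Lemma 1, so $\phi$ is real analytic near $z^\star$. Define
$$\Delta(z):=\phi(z)-\phi(z^\star)-\nabla\phi(z^\star)\cdot(z-z^\star).$$
This function is convex and nonnegative. It is unchanged when a constant is added to all entries of $h$. We may therefore restrict it to the affine space $\mathcal Z$ defined by $\mathbf 1^{\mathsf T}(h-h^\star)=0$.

*Step 1: $\Delta$ vanishes on $\mathcal Z$ only at $z^\star$.* Otherwise it vanishes on a segment starting at $z^\star$. By analyticity, it then vanishes at two distinct points $(h_1,g_1),(h_2,g_2)\in\mathcal Z$ with midpoint $z^\star$. For these points, equality holds in (1).

Let $w$ be the unit right Perron vector of $Y:=X_1X_2^{\mathsf T}=e^{h_1/2}S^Ne^{h_2/2}$. Then
$$(X_1^{\mathsf T}w)\cdot(X_2^{\mathsf T}w)=\rho(Y)=\|X_1\|_2\|X_2\|_2 .$$
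Hence $X_1^{\mathsf T}w$ and $X_2^{\mathsf T}w$ are parallel, and $w$ is an eigenvector of $X_2X_2^{\mathsf T}$. It follows that $Y^{\mathsf T}w$ is parallel to $w$, so the left and right Perron vectors of $Y$ coincide.

Now $Y=UWU^{-1}$ with $U:=e^{(h_1-h_2)/4}$. If $w_0$ is the Perron vector of $W$, the two Perron vectors of $Y$ are $Uw_0$ and $U^{-1}w_0$. Thus $U$ is scalar, which on $\mathcal Z$ forces $h_1=h_2=h^\star$. In particular, $Y=W$ and $g_1\ne g_2$.

The parallelism above now says that $y:=F^{1/2}w$ is an eigenvector of $S^{(g_1-g_2)/2}$, and hence of $S$. The equation $Ww=\rho(W)w$ reads $FS^Ny=\rho(W)y$. So the positive vector $y$ is an eigenvector of $F$, and $F$ is scalar. This is a contradiction.

*Step 2: each irregular slot has a fixed price.* Let $\kappa>0$ be the minimum of $\Delta$ on the unit sphere about $z^\star$ in $\mathcal Z$. By convexity, $\Delta(h,g)\ge\kappa$ whenever $|g-N|\ge1$.

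Suppose that $N'\le N$ channels occur among $i_1,\dots,i_k$. For each of them, permute (3) cyclically and apply the first inequality of (4). Altogether we obtain $k$ points $(h_j,g_j)$ with $\sum_jh_j=kh^\star$ and $\sum_jg_j=kN'$. Every irregular $j\le k-N$ has $g_j\ne N$. Since $\partial_g\phi(z^\star)\le0$,
$$\sum_i\log\rho(M_i)\ge k\phi(z^\star)+k(N'-N)\,\partial_g\phi(z^\star)+\sum_j\Delta(h_j,g_j)\ge k\phi(z^\star)+\kappa\nu_k .$$

*Step 3: conclusion.* Keep only the term at time $s+k$ in $J$, on the event that the fixed history is followed by $k$ failures. Lemma 4 and Proposition 1 give, for some $c>0$ and all large $k$,
$$J\ge c\,\big(\gamma\rho(A)^2\rho(FP^N)\big)^ke^{\kappa\nu_k}.$$
Take logarithms, divide by $k$, and let $k\to\infty$. $\square$

The bound tends to zero as $\gamma\rho(A)^2\rho(FP^N)$ increases to one. It applies to any deterministic optimal policy of the POMDP, whatever bounded action costs are added.

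### E. Binary Modes in Slotted Time

For binary modes, the obstruction in Proposition 2 does not occur.

**Lemma 6.** Let $K_0,K_1$ be entrywise positive $2\times2$ matrices with nonnegative determinants. Let $\omega\in\{0,1\}^k$ have $n$ ones.

(a) If $\det(K_0K_1-K_1K_0)>0$, then $\rho(K(\omega))\ge\rho(K(b_{n,k}))$.

(b) Otherwise, $\rho(K(\omega))\ge\rho(K_0)^{k-n}\rho(K_1)^n$.

The proof, which follows Hajek's averaging method [10], is in the Appendix. The same determinant separates the cases in the classification of *maximizing* products [18]. Part (a) is a matrix counterpart of the minimality of simple geodesics on a punctured torus [19].

**Theorem 3.**

(a) Let Assumptions 1 and 2 hold, with slotted time, binary modes, and fixed energies $a_i$. Put $K^i_0:=P_i$ and $K^i_1:=P_iF_i(a_i)$. For rational $n/k\in[0,1]$, define $\Lambda^{\rm b}_i(n/k):=-\frac1k\log\rho(K^i(b_{n,k}))$. Let
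$$\Lambda^{\rm b}:=\sup\Big\{\sum_i\Lambda_i^{\rm b}(r_i):\ r_i\in\mathbb Q\cap[0,1],\ \sum_ir_ia_i\le R\Big\}.$$
Then the system is stabilizable if and only if $\rho(A)^2<e^{\Lambda^{\rm b}}$.

(b) Consider the model of [3] with two actions and $\tau_0=0$. Under action $a\in\{0,1\}$, a binary mode moves by a TP2 kernel $P^{(a)}$, meaning that $\det P^{(a)}\ge0$. The attempt then succeeds with probability $\lambda(\theta,a)$, and there is no battery. Suppose that $K_a:=P^{(a)}\mathrm{diag}(1-\lambda(\cdot,a))$ is entrywise positive for both actions. Then the system is stabilizable if and only if $\rho(A)^2\varrho<1$, where
$$\varrho:=\inf_{k\ge1,\ 0\le n\le k}\rho(K(b_{n,k}))^{1/k}.$$
If $\det(K_0K_1-K_1K_0)\le0$, then $\varrho=\min_a\rho(K_a)$.

In both parts, replacing $\rho(A)^2$ by $\gamma\rho(A)^2$ gives the exact condition for a finite discounted cost.

*Proof.* (a) The function $\Lambda^{\rm b}_i$ is well defined because $b_{\ell n,\ell k}$ is $b_{n,k}$ repeated $\ell$ times. Omitting the channel index,
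$$\det(K_0K_1-K_1K_0)=\det(P)\,P_{01}P_{10}\,(f_1-f_0)^2 .$$
This is positive unless $F$ is scalar, in which case the order of the letters is irrelevant. So the conclusion of Lemma 6(a) holds for every channel.

In (6), the matrix $M_iP_i^{k_0}$ equals $K^i(\omega)$ for a word of length $k+k_0$ with $n_i$ ones. Hence Lemma 4 gives $\mathbb P(\tau_t\ge k)\ge c_0e^{-(k+k_0)\Lambda^{\rm b}}$ for every policy.

Conversely, take feasible rational rates whose total exponent exceeds $\Lambda^{\rm b}-\epsilon$, and repeat the corresponding balanced words. Any $\ell$ consecutive slots contain at most $r_i\ell+1$ attempts on channel $i$, so (2) holds. By Lemma 4 and Gelfand's formula, $\mathbb P(\tau_t\ge k)=O(e^{-(\Lambda^{\rm b}-\epsilon)k})$ uniformly in $t$. The claims follow from these tail bounds as in Theorem 1.

(b) The constant words are balanced. By Lemma 6, every word of length $k$ therefore satisfies $\rho(K(\omega))\ge\varrho^k$, and the last formula for $\varrho$ holds.

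Given the past, an outage of length $k$ has probability $\beta K(\omega)\mathbf 1$ for some belief $\beta$ and word $\omega$. Let $c$ be the smallest entry of $K_0$ and $K_1$. Then
$$\beta K(\omega)\mathbf 1\ge c\,\|K_{\omega_2}\cdots K_{\omega_k}\|_\infty\ge c\,\varrho^{k-1}.$$
Repeating a nearly minimizing balanced word makes this probability $O((\varrho+\epsilon)^k)$. The claims follow as before. $\square$

## V. NUMERICAL EXAMPLE

Consider the hopping problem with the success probabilities $0.9$ and $0.2$ used in [3], so that $F=\mathrm{diag}(0.1,0.8)$. Let each mode persist with probability $0.95$. Then $FP^N$ has trace $0.45(1+0.9^N)$ and determinant $0.08\cdot0.9^N$. Corollary 1 gives the following limits.

| $N$ | 1 | 2 | 4 | 7 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho(FP^N)$ | 0.760 | 0.725 | 0.666 | 0.602 | 0.585 | 0.504 | 0.450 |
| critical $\rho(A)$ | 1.147 | 1.174 | 1.225 | 1.289 | 1.308 | 1.409 | 1.491 |

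The worst-mode assumption of [3], [4] covers only $\rho(A)<1.118$, for every $N$. A plant with $\rho(A)=1.3$ is stabilized by round robin on eight channels. On seven channels, its expected error diverges under every policy.

## VI. CONCLUSION

For independent reversible hidden channels under Assumptions 1 and 2, a concave program bounds the outage exponent of every policy. A periodic schedule attains the bound in unslotted time and for integer periods, which gives the exact stabilizability limit in those cases. For binary modes with fixed energies, balanced schedules give the slotted limit at every recharge rate.

The slotted limit with many modes and fractional periods is not determined here, and Proposition 2 shows that balanced schedules need not be optimal there. Nonreversible modes, dependent channels, and action-dependent transitions among many modes also remain open.

## APPENDIX

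### A. Proof of Proposition 2

*Construction.* Let the modes be $1,\dots,6$, and let $\eta>6\cdot4^{11}$. Let $T$ be the symmetric tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$, except that $T_{12}=T_{21}=\eta^{-9}$. It is irreducibly diagonally dominant, and hence positive definite. Put
$$(\ell_1,\dots,\ell_6):=(12,\,0,\,-6,\,6,\,-6,\,7).$$
For $a\in\{0,1\}$, let $D_a$ be diagonal, with entry $\eta^{\ell_x}$ at modes $x\equiv a\pmod2$ and $\eta^{-1000}$ at the others.

Let $\tilde S:=D_0^{1/2}TD_0^{1/2}$, and let $V$ be the diagonal matrix of its Perron vector. Define
$$P:=V^{-1}\tilde SV/\rho(\tilde S),\qquad F:=c\,D_1D_0^{-1},$$
where $c>0$ is small enough that all entries of $F$ are at most one. Assumptions 1 and 2 hold. Up to scalar factors, $K_0$ and $K_1$ are simultaneously similar to $TD_0$ and $TD_1$, through $V^{-1}D_0^{1/2}$. The two words have the same letter counts, so we may replace $K_a$ by $TD_a$.

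The entries of $K(\omega)$ are now sums over walks on the modes that move by at most one per slot. Call the exponent of $\eta$ in a term the *weight* of the walk.

*The balanced word.* For $10101010101$, the closed walk $1,2,3,4,5,6,5,4,3,2,1$ has weight $2(12+0-6+6-6)+7-18=1$. Thus $\rho(K(b_{6,11}))\ge\eta$.

*The other word.* Let $\omega=11001011010$. We show that every closed walk over at most six repetitions of $\omega$ has weight at most zero.

A parity mismatch makes the weight at most $65\cdot12-1000<0$. Without a mismatch, the walk stays fixed within each run of equal letters and moves by one between runs. In a given repetition, let $z_0,\dots,z_7$ be its positions on the runs
$$11,\quad00,\quad1,\quad0,\quad11,\quad0,\quad1,\quad0 .$$

First replace $\ell_6$ by $6$. Split the weight of one slot of each run equally between the two adjacent moves. Including the factor $\eta^{-9}$, a move then weighs $-3$ across $\{1,2\}$ or $\{2,3\}$, and $0$ otherwise. The remaining slots contribute $\ell_{z_0}+\ell_{z_1}+\ell_{z_4}$ per repetition.

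- If $z_0=1$, then $z_1=2$ and $\ell_{z_0}+\ell_{z_1}=12$. The two moves before and the two moves after this run weigh $-12$ in total. If $z_0\ne1$, then $\ell_{z_0}+\ell_{z_1}\le0$.
- If $z_4=1$, then $\ell_{z_4}=12$, and the four surrounding moves again weigh $-12$. If $z_4\ne1$, then $\ell_{z_4}=-6$.

These groups of four moves are disjoint. The total weight is therefore at most $-6$ times the number of repetitions with $z_4\ne1$.

Restoring $\ell_6=7$ adds one for each slot spent in mode $6$. A repetition with $z_4=1$ has no such slot, because all its runs are within four moves of $z_4$. Any other repetition has at most five. The weight thus remains at most zero.

The spectral radius of a nonnegative $6\times6$ matrix is at most six times its largest geometric mean along a simple cycle [20]. The coefficients of the powers of $\eta$ in an entry of $K(\omega)$ sum to at most $4^{11}$. Hence $\rho(K(\omega))\le6\cdot4^{11}<\eta$. $\square$

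### B. Proof of Lemma 6

Normalize $\rho(K_0)=\rho(K_1)=1$, and let $x_0,x_1$ be the right Perron vectors. If they are parallel, the commutator is singular and (b) holds with equality by Lemma 1. Otherwise, in the basis $(x_0,x_1)$,
$$K_0=\begin{pmatrix}1&p\\0&\mu_0\end{pmatrix},\qquad K_1=\begin{pmatrix}\mu_1&0\\q&1\end{pmatrix},\qquad\mu_0,\mu_1\in[0,1).$$
Here $p>0$, because $K_0^jx_1$ converges to a positive multiple of $x_0$. Likewise $q>0$. We have
$$K_0K_1-K_1K_0=\begin{pmatrix}pq&p(1-\mu_1)\\-q(1-\mu_0)&-pq\end{pmatrix}. \tag{8}$$
Its determinant is $pq\,\delta$, where $\delta:=(1-\mu_0)(1-\mu_1)-pq$. The left Perron vectors are the rows $u_0=(1-\mu_0,\,p)$ and $u_1=(q,\,1-\mu_1)$, and the matrix with these rows has determinant $\delta$.

*Part (b).* If $\delta\le0$, then $u_0K_0=u_0$ and $u_0K_1\ge u_0$. Hence $u_0K(\omega)\ge u_0$, and Lemma 1 gives the claim.

*Part (a).* Let $\delta>0$ and $n\ge1$; the case $n=0$ is trivial. Let $x$ be a nonnegative column. By (8), $K_0K_1x$ has a first entry at least as large as that of $K_1K_0x$, and a second entry at most as large. Therefore
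$$\det\big(K_1K_0x,\ K_0K_1x\big)\le0. \tag{9}$$
The transposed matrices have the same normal form in the basis $(u_0,u_1)$, which is positively oriented because $\delta>0$. So the cone spanned by $u_0,u_1$ is invariant under right multiplication by $K_0$ and $K_1$, and every row $y$ in it satisfies
$$\det\begin{pmatrix}yK_1K_0\\yK_0K_1\end{pmatrix}\ge0. \tag{10}$$

For $t\in\mathcal D$, define
$$L(t):=\log\big(u_0K_1K_0^{t_2-t_1-1}K_1\cdots K_0^{t_m-t_{m-1}-1}K_1x_0\big).$$
This is invariant under $t\mapsto t+\mathbf 1$. Since $K_0$ fixes $u_0$ and $x_0$, zeros may be added at either end of the word.

Suppose that the $i$-th and $j$-th ones, $i<j$, can each be delayed by one slot within $\mathcal D$. Each delay changes a block $10$ into $01$, and the two blocks are disjoint. The four resulting values of $e^L$ form the matrix
$$\begin{pmatrix}yK_1K_0\\yK_0K_1\end{pmatrix}K(\omega')\,\big(K_1K_0x,\ K_0K_1x\big).$$
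Here $\omega'$ is the word between the blocks, and $y$ and $x$ lie in the cones above. By (9) and (10), the determinant is at most zero. Thus $L$ is submodular on every unit square in $\mathcal D$.

For general $t,t'\in\mathcal D$, connect $t\wedge t'$ to each of them by unit increments, raising the last deficient coordinate first. These two paths stay in $\mathcal D$ and change disjoint sets of coordinates. Their pairwise maxima form a grid of unit squares in $\mathcal D$. Summing over this grid proves that $L$ is submodular.

Finally, repeat $\omega$ periodically and let $s_1<s_2<\cdots$ be the positions of its ones, so that $s_{j+n}=s_j+k$. The vectors $t^l:=(s_{l+1},\dots,s_{l+m})$, $l=1,\dots,n$, have a mean whose consecutive entries differ by $k/n$. Every vector on the right side of Lemma 3 therefore lists consecutive ones of a shift of the periodic repetition of $b_{n,k}$.

Take $m=\ell n$, divide the inequality of Lemma 3 by $\ell$, and let $\ell\to\infty$. The vectors $u_0$ and $x_0$ are positive in the original coordinates, and only finitely many cyclic shifts occur. The two sides thus converge to $\log\rho(K(\omega))$ and $\log\rho(K(b_{n,k}))$. $\square$
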